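\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\e}{\varepsilon}
\newcommand{\p}{\mathbf{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\capa}{\operatorname{cap}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\title{Convergence and divergence of moment collocation\\
for uniformly ensemble controllable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment collocation computes an input for a one-parameter family of
$n$-dimensional linear systems by steering $N$ of its members exactly with
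minimal energy. For continuous, uniformly ensemble controllable single-input
pairs $(A,b)$ we prove that it converges for all targets $g(A)b$, with $g$
holomorphic near the spectrum, if and only if the sampled eigenvalues follow the
equilibrium distribution of the spectrum. Some families admit no such samples.
Then there is one target whose error grows exponentially in $N$ for
\emph{every} choice of the samples. Among analytic families with simple
eigenvalues moving at nonzero speed this is the generic case, provided
$n\geq3$, or $n=2$ and the spectrum is real. For families of this kind with
real spectrum, $n\ge 2$ and any number of inputs, generically no sequence of
samples works for all analytic targets. For those with one input and
polynomially separated samples we determine, on the scale
$\log t\asymp N\log N$, exactly which stopping times make the associated
consensus flow converge. We also give a componentwise variant of collocation
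that avoids the obstruction.
\end{abstract}

\section{Introduction}

In ensemble control a single open-loop input has to steer a whole family of
systems close to a prescribed family of states. For linear systems depending on
one parameter, conditions for the existence of such inputs are given in
\cite{dirr,helmke,li,lzt}. Existing constructions use the singular system of the
reachability operator \cite{li,zlotnik}, Legendre expansions in the parameter
\cite{ning}, or explicit polynomial approximation \cite{schoenlein-poly}.

The most direct construction is to pick $N$ parameters, called moments, and to
steer the corresponding $N$ systems exactly with minimal energy. Sch\"onlein
\cite{schoenlein} analyzed this method, \emph{moment collocation}, building on
Nashed and Wahba \cite{nashed}, and introduced consensus flows that solve the
collocation equations. He proved convergence for any moments that become dense,
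provided that the target is exactly reachable. Such targets are dense but very
special. For instance, for $\dot x=\theta x+u$ they are entire functions of
$\theta$. Replacing a given target by a nearby reachable one is the problem
that the method was meant to solve. Hence, one needs to know whether
collocation works for the given target, and how the moments should be chosen.

In this paper we show that often no choice works. Consider the two first-order
lags
\begin{equation}\label{eq:example}
\dot x_1=\theta\,(u-x_1),\qquad \dot x_2=100\,\theta\,(u-x_2),\qquad
\theta\in[1,2],
\end{equation}
with initial state $0$ and constant target $(1,1)^\trans$. This family is
uniformly ensemble controllable, and the input $u\equiv1$ misses the target at
time $T$ by only $e^{-T}$. Nevertheless, for all large $N$ and for every set of
$N$ moments, the collocation input misses it by at least $(3/2)^N$.

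The reason is that a moment samples all $n$ eigenvalue branches at once. For
single-input systems we prove that convergence for all targets with a
holomorphic symbol is equivalent to the equilibrium distribution of the sampled
eigenvalues. Each branch thus prescribes its own distribution of the moments.
If these prescriptions disagree, one fixed target defeats all sets of moments,
including those chosen with knowledge of the target
(Theorem~\ref{thm:criterion}). For the analytic families called regular below,
they generically disagree if $n\geq3$, or if $n=2$ and the spectrum is real.
For regular families with real spectrum and $n\geq2$, generic divergence
persists with any number of inputs (Theorem~\ref{thm:multi}). In that case we
do not obtain a criterion, and the bad target may depend on the sequence of
moments. We also give two remedies. One is to collocate single components of the
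state (Theorem~\ref{thm:component}). The other, for regular single-input
systems and separated moments, is to stop the averaging flow of
\cite{schoenlein} early. For this we find the exact threshold
(Theorem~\ref{thm:stop}).

For polynomial interpolation, the role of the equilibrium measure is the content
of the Kalm\'ar--Walsh theorem, cf.~\cite{walsh}, and we use the classical
arguments behind it. For Gaussian kernels, Platte and Driscoll \cite{pd} applied
potential theory after a change of variables that requires equally spaced
centers. Yarotsky \cite{yarotsky} derived error formulas for Gaussian and
exponential interpolation at arbitrary real nodes, and convergence for functions
analytic in a large domain. These results do not cover the kernel given by the
controllability Gramian. Our link to polynomials is Lemma~\ref{lem:kappa}, which
holds for arbitrary complex and multiple nodes. The density constraint in
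Section~\ref{sec:consensus} is of the type introduced by Rakhmanov
\cite{rakhmanov}, and its consequence for equidistant moments is related to the
impossibility theorem in \cite{ptk}.

Section~\ref{sec:problem} states the problem and collects tools.
Sections~\ref{sec:single} and~\ref{sec:multi} treat collocation with one and
with several inputs, and Section~\ref{sec:consensus} treats the averaging flow.

\section{Problem statement and preliminaries}\label{sec:problem}

Let $\p=[\theta^-,\theta^+]$ with $\theta^-<\theta^+$, and fix $T>0$. We consider
\[
\tfrac{\partial x}{\partial t}(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t),
\qquad x(0,\theta)=0,
\]
with continuous $A\colon\p\to\mathbb R^{n\times n}$ and
$B\colon\p\to\mathbb R^{n\times m}$. Let $C_n(\p)=C(\p,\mathbb R^n)$ with
$\|f\|_\infty=\max_{i,\theta}|f_i(\theta)|$. The pair $(A,B)$ is
\emph{uniformly ensemble controllable} if the operator
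\[
\R\colon L^2([0,T],\mathbb R^m)\to C_n(\p),\qquad
\R u(\theta)=\int_0^Te^{A(\theta)(T-s)}B(\theta)u(s)\di s
\]
has dense range. Then the values of $\R u$ on a set
$\Theta=\{\theta_1<\dots<\theta_N\}\subset\p$ of moments can be prescribed
arbitrarily. For a target $f\in C_n(\p)$ let $u$ be the input of minimal norm
with $\R u=f$ on $\Theta$. We set
\[
S_\Theta f:=\R u,\qquad \nu_\Theta:=\frac1N\sum_{k=1}^N\delta_{\theta_k},
\]
and ask when $\|S_\Theta f-f\|_\infty$ tends to zero. A \emph{sequence of
moments} is a sequence $(\Theta_N)_{N\geq1}$ with $|\Theta_N|=N$; it need not be
nested. Real linear operators are extended complex linearly, and convergence of
measures is weak$^*$ convergence. Constants $c,C>0$ may change from line to line
and do not depend on $N$ or on the moments.

We enumerate the eigenvalues of $A(\theta)$ by continuous functions
$\lambda_1,\dots,\lambda_n$ and put $K_j=\lambda_j(\p)$ and $K=\bigcup_jK_j$.

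\begin{definition}
The family $A$ is regular if it is real analytic, all eigenvalues of every
$A(\theta)$ are simple, and each $\lambda_j$ is injective with nowhere vanishing
derivative. The pair $(A,B)$ is regular if, in addition, $B$ is real analytic.
\end{definition}

For regular $A$ we have $A=V\operatorname{diag}(\lambda_j)V^{-1}$ with an analytic
matrix $V$ whose columns are real for real eigenvalues and conjugate for
conjugate ones, cf.~\cite[Chapter~II]{kato}. Let $\p_\eta$ be the closed complex
$\eta$-neighborhood of $\p$. By $X_\eta$ we denote the Banach space, with the
maximum norm, of continuous functions on $\p_\eta$ that are holomorphic in the
interior and real on $\p$.

We identify an input $u$ with its transform $U(z)=\int_0^Te^{z(T-s)}u(s)\di s$.
The components of $U$ lie in the Hilbert space
\[
H=\Big\{F(z)=\int_0^Te^{zs}v(s)\di s\ \Big|\ v\in L^2([0,T],\mathbb C)\Big\},
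\qquad\|F\|:=\|v\|_{L^2}.
\]
We write $\|F\|_E=\sup_E|F|$, $\D_r=\{|z|\leq r\}$ and
$D_wF(z)=(F(z)-F(w))/(z-w)$.

We call $E\subset\mathbb C$ \emph{admissible} if it is a finite union of Jordan
arcs with connected complement. Such a set has empty interior and positive
capacity $\capa E$, and it is regular for the Dirichlet problem. For a
probability measure $\mu$ on $E$ let $\ell_\mu(w)=\int\log|w-z|\di\mu(z)$. The
equilibrium measure $\mu_E$ is the unique maximizer of $\int\ell_\mu\di\mu$, and
the maximum is $\log\capa E$. The Green function
$G=\ell_{\mu_E}-\log\capa E$ is continuous, zero on $E$ and positive elsewhere.
We put $E_\rho=\{G<\log\rho\}$ for $\rho>1$. We use the following classical
facts \cite{ransford,walsh}.
\begin{enumerate}
\item[(P1)] A polynomial $p$ of degree $d$ satisfies $|p|\leq e^{dG}\|p\|_E$. If
$p$ is monic, then $\|p\|_E\geq(\capa E)^d$.
\item[(P2)] Let $\omega$ run through monic polynomials of degrees $d\to\infty$
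with zeros in $E$, whose normalized zero counting measures tend to $\mu_E$. Then
$|\omega|^{1/d}\to e^G\capa E$ locally uniformly off $E$, and
$\|\omega\|_E^{1/d}\to\capa E$.
\item[(P3)] Let $1<\rho_0<\rho_1<\rho$. For every bounded holomorphic $g$ on
$E_\rho$ there is a polynomial $p$ of degree less than $d$ with
$\|g-p\|_{E_{\rho_0}}\leq C(\rho_0/\rho_1)^d\|g\|_{E_\rho}$, where $C$ is
independent of $g$ and $d$.
\item[(P4)] The polynomials are dense in $C(E)$ (Lavrentiev's theorem).
\end{enumerate}

\begin{lemma}\label{lem:potential}
Let $E$ be admissible and let $\mu\neq\mu_E$ be a probability measure on $E$.
Then there is a point $w\notin E$ with $\ell_\mu(w)<\log\capa E$.
\end{lemma}

\begin{proof}
Suppose not. The function $\ell_\mu-\ell_{\mu_E}$ is harmonic on the complement of
$E$ in the Riemann sphere, vanishes at infinity, and is at least $-G$. By the
minimum principle it vanishes identically. Expanding at infinity, we see that
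$\mu$ and $\mu_E$ agree on polynomials. Hence, they are equal by (P4).
\end{proof}

\begin{lemma}\label{lem:H}
Let $E$ be admissible and $\psi_d(z)=\big(\frac{e^{Tz/d}-1}{Tz/d}\big)^d$ for
$d\geq1$. There is a constant $C_0$ such that the following holds.
\begin{enumerate}
\item[(a)] $D_w$ is bounded on $H$, locally uniformly in $w$.
\item[(b)] The Taylor polynomial $p$ of degree $d-1$ of $F\in H$ satisfies
$\|F-p\|_E\leq(C_0/d)^d\|F\|$.
\item[(c)] If $\deg p<d$, then $p\psi_d\in H$ and
$\|p\psi_d\|\leq(C_0d)^d\|p\|_E$. Moreover, $\psi_d\to e^{Tz/2}$ locally
uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $D_w$ replaces $v$ by $t\mapsto\int_t^Te^{w(s-t)}v(s)\di s$, which
gives (a). Part (b) follows from the Taylor series of $e^{zs}$. For $k<d$, the
function $z^k\psi_d$ is the transform of the convolution of $k$ measures
$\frac dT(\delta_{T/d}-\delta_0)$ and $d-k$ uniform probability densities on
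$[0,T/d]$. Thus, $\|z^k\psi_d\|\leq(2d/T)^k\sqrt{d/T}$. By (P1) the coefficients
of $p$ are at most $C^d\|p\|_E$. This gives the bound in (c), and the limit is
elementary.
\end{proof}

\section{Moment collocation for single-input systems}\label{sec:single}

\subsection{Interpolation with minimal norm}

For a monic polynomial $\omega$ let $H_\omega$ be the closed subspace of all
$F\in H$ for which $F/\omega$ is entire, and let
\[
\kappa(\omega,w):=\max\{|(F/\omega)(w)|\ :\ F\in H_\omega,\ \|F\|\leq1\}.
\]
Our analysis rests on the fact that, up to constants, this number depends only
on the degree of $\omega$.

\begin{lemma}\label{lem:kappa}
For every $r>0$ there are $C$ and $M_0$ such that
\[
C^{-1}\kappa_M\leq\kappa(\omega,w)\leq C\kappa_M,\qquad
\kappa_M:=\frac{T^{M+1/2}\,M!}{(2M)!\,\sqrt{2M+1}},
\]
for all $w\in\D_r$ and all monic $\omega$ of degree $M\geq M_0$ with zeros in
$\D_r$.
\end{lemma}

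\begin{proof}
Let $F\in H_\omega$ with $\|F\|=1$ and let $\lambda$ be a zero of $\omega$. Put
$a=e^{-T}/8$ and assume $M\geq2r/a$. Since $|F(z)|\leq\sqrt T\,e^{T|z|}$, the
maximum principle gives $|F/\omega|\leq\sqrt T\,e^{TM}(2/M)^M$ on $\D_M$. Hence,
for real $y$ with $|y|\leq aM$,
\[
|D_\lambda F(iy)|\leq\sqrt T\,e^{TM}(2/M)^M(2aM)^{M-1}
=\frac{\sqrt T\,2^{-M}}{2aM}.
\]
For $|y|>aM$ we have $|D_\lambda F(iy)|\leq2|F(iy)|/(aM)$. Plancherel's theorem
now yields $\|D_\lambda F\|\leq C_1/M$, with $C_1$ depending only on $T$.

Next we move the zero $\lambda$ to a point $\lambda'\in\D_r$. That is, we
multiply both $F$ and $\omega$ by $(z-\lambda')/(z-\lambda)$. This leaves
$F/\omega$ unchanged and replaces $F$ by $F+(\lambda-\lambda')D_\lambda F$, so
the norm grows at most by the factor $1+2rC_1/M$. Moving all $M$ zeros one after
the other, we get
\[
\kappa(\omega,w)\leq e^{2rC_1}\kappa(\tilde\omega,w)
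\]
for any two monic polynomials of degree $M$ with zeros in $\D_r$. It therefore
suffices to consider $\omega=(z-w)^M$. Translation by $w$ multiplies $v$ by
$e^{ws}$, so up to a factor $e^{rT}$ we may take $w=0$. Finally,
$M!\,\kappa(z^M,0)$ is the distance in $L^2([0,T])$ from $s^M$ to the polynomials
of lower degree. This is the norm of the monic Legendre polynomial on $[0,T]$,
which equals $M!\,\kappa_M$.
\end{proof}

Let $\omega$ be as in Lemma~\ref{lem:kappa} and let $g$ be holomorphic near its
zeros. We denote by $I_\omega g$ the element of $H$ of minimal norm that
interpolates $g$ at these zeros, counting multiplicities.

\begin{lemma}\label{lem:hermite}
Let $r$ and $\omega$ be as in Lemma~\ref{lem:kappa}, with $M>M_0$.
\begin{enumerate}
\item[(a)] Let $w\in\D_r$, $\omega(w)\neq0$ and $g_w(z)=1/(w-z)$. There is an
entire function $h_w$ with
\[
g_w-I_\omega g_w=\frac{\omega\,h_w}{w-z},\qquad h_w(w)=\frac1{\omega(w)},\qquad
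\|h_w\|_{\D_r}\leq\frac C{|\omega(w)|}.
\]
\item[(b)] If the zeros $\lambda$ of $\omega$ are simple and $L_\lambda$ are the
Lagrange polynomials of these nodes, then
$|I_\omega g|\leq C\sum_\lambda|g(\lambda)|\,|L_\lambda|$ on $\D_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a): By Lemma~\ref{lem:kappa} there is $\Phi\in H_\omega$ with $\Phi(w)=1$ and
$\|\Phi\|\leq C/(\kappa_M|\omega(w)|)$. Since $g_w-D_w\Phi=\Phi/(w-z)$, the
function $D_w\Phi\in H$ interpolates $g_w$. Hence, $I_\omega g_w=D_w\Phi-Y$, where
$Y$ is the orthogonal projection of $D_w\Phi$ onto $H_\omega$. In particular,
$\|Y\|\leq C\|\Phi\|$. We obtain $h_w=\Phi/\omega+(w-z)Y/\omega$, and the upper
bound of Lemma~\ref{lem:kappa} applies to both terms.

(b): Let $\omega_\lambda=\omega/(z-\lambda)$ and let $F_\lambda$ be the element of
$H_{\omega_\lambda}$ of minimal norm with $F_\lambda(\lambda)=1$. Then
$I_\omega g=\sum_\lambda g(\lambda)F_\lambda$ and
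$\|F_\lambda\|^{-1}=|\omega_\lambda(\lambda)|\,\kappa(\omega_\lambda,\lambda)$. Thus,
\[
|F_\lambda(z)|\leq|L_\lambda(z)|\,
\frac{\kappa(\omega_\lambda,z)}{\kappa(\omega_\lambda,\lambda)}
\leq C|L_\lambda(z)|.\qedhere
\]
\end{proof}

The next lemma turns upper bounds as in (a) into lower bounds.

\begin{lemma}\label{lem:lower}
Let $E\subset\{|z|<r\}$ be admissible. Consider a sequence of triples
$(\omega,h,w)$, where $\omega$ is monic of degree $M\to\infty$ with zeros in $E$,
$h$ is entire, $w\in\D_r$, and $\|h\|_{\D_{3r}}\leq e^{o(M)}|h(w)|$. Then
\[
\|\omega h\|_E\geq e^{-o(M)}\|\omega\|_E\,|h(w)|.
\]
\end{lemma}

\begin{proof}
We may assume $|h(w)|=1$. Let $\gamma_M=\log\|h\|_{\D_{3r}}$, so that
$0\leq\gamma_M=o(M)$. The function $\gamma_M-\log|h|$ is nonnegative and
superharmonic on the disc of radius $2r$ about $w$, which contains $\D_r$. Its
integral over this disc is at most $4\pi r^2\gamma_M$.

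Let $\e\in(0,1)$. Choose $\delta>0$ so small that the closed
$\delta$-neighborhood of $E$ lies in $\D_r$ and that, on this neighborhood, the
harmonic measure of $\partial\D_{3r}$ with respect to $\{|z|<3r\}\setminus E$ is at
most $\e$. Let $D$ be the disc of radius $\delta$ about a point of $E$ where
$|\omega|$ is maximal. Averaging $\log|\omega|=\log|\omega h|-\log|h|$ over $D$ and
then using the two-constants theorem, we get
\[
\log\|\omega\|_E\leq\log\|\omega h\|_D+\frac{4r^2}{\delta^2}\gamma_M
\leq(1-\e)\log\|\omega h\|_E+\e M\log(4r)+o(M).
\]
By (P1) this implies
\[
(1-\e)\log\frac{\|\omega h\|_E}{\|\omega\|_E}
\geq-\e M\log\frac{4r}{\capa E}-o(M).
\]
Since $\e$ is arbitrary, the claim follows.
\end{proof}

\subsection{Convergence and divergence}

In this subsection $m=1$, $B=b$, and $(A,b)$ is continuous and uniformly ensemble
controllable. Multiple eigenvalues are allowed. Every finite parallel connection
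of the systems is controllable. Hence, each pair $(A(\theta),b(\theta))$ is
controllable, and the spectra for different parameters are disjoint. In
particular, every $K_j$ is a Jordan arc.

If $g$ is holomorphic on a neighborhood $\Omega$ of $K$, we call $g$ a
\emph{holomorphic symbol} of $f=g(A)b$. We have
\begin{equation}\label{eq:symbol}
c\,\|g\|_K\leq\|g(A)b\|_\infty\leq C_\Omega\|g\|_\Omega .
\end{equation}
The upper bound is Cauchy's formula. For the lower bound, note that
$g(A)A^kb=A^kg(A)b$ and that the Kalman matrix has a bounded inverse on $\p$. Thus
the norm of $g(A(\theta))$, and hence its spectral radius, is at most
$C\|g(A)b\|_\infty$.

The set $K$ is admissible. Indeed, suppose that $w$ lies in a bounded component
of its complement. Since $\R u=U(A)b$, approximating $g_w(A)b$ gives entire
functions $U_k$ with $(w-z)U_k\to1$ uniformly on $K$. This contradicts the
maximum principle at $w$.

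If $(A,b)$ is regular, the arcs $K_j$ are disjoint and the entries of $V^{-1}b$ do
not vanish. Then every continuous target has a continuous symbol on $K$, defined
by $g\circ\lambda_j=(V^{-1}f)_j/(V^{-1}b)_j$, and the norms $\|f\|_\infty$ and
$\|g\|_K$ are equivalent. In this case the targets with a holomorphic symbol are
exactly the real analytic ones.

For a set $\Theta$ of $N$ moments let
\[
M=nN,\qquad\omega_\Theta(z)=\prod_{k=1}^N\det\big(zI-A(\theta_k)\big).
\]
As $b(\theta_k)$ is cyclic and the spectra are disjoint, $U(A)b=g(A)b$ holds on
$\Theta$ if and only if $\omega_\Theta$ divides $U-g$. Consequently,
\begin{equation}\label{eq:reduction}
S_\Theta\big(g(A)b\big)=(I_{\omega_\Theta}g)(A)\,b .
\end{equation}

\begin{theorem}\label{thm:error}
Let $(A,b)$ be continuous and uniformly ensemble controllable.
\begin{enumerate}
\item[(a)] Let $Z\subset\mathbb C\setminus K$ be finite and nonempty, and let
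$f=\sum_{w\in Z}(wI-A)^{-1}b$. Then, uniformly over all sets $\Theta$ of $N$
moments,
\[
\|S_\Theta f-f\|_\infty
=e^{o(N)}\,\frac{\|\omega_\Theta\|_K}{\min_{w\in Z}|\omega_\Theta(w)|}.
\]
\item[(b)] Let $(A,b)$ be regular and let $L_\Theta$ be the Lebesgue constant on
$K$ of polynomial interpolation at the zeros of $\omega_\Theta$. For large $N$ and
every $f\in C_n(\p)$ with symbol $g$,
\[
\|S_\Theta f-f\|_\infty\leq C\,L_\Theta\min_{\deg p\leq M/2}\|g-p\|_K
+C\,2^{-M}\|g\|_K .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We write $\omega=\omega_\Theta$.

(a): Let $g=\sum_{w\in Z}g_w$ and $K\cup Z\subset\{|z|<r\}$.
Lemma~\ref{lem:hermite}(a), applied with radius $3r$, gives
\[
g-I_\omega g=\frac{\omega\,h}{\prod_{w\in Z}(w-z)},\qquad
\|h\|_{\D_{3r}}\leq\frac{C}{\min_Z|\omega|},\qquad
|h(w)|\geq\frac c{|\omega(w)|}\quad(w\in Z),
\]
with an entire function $h$. The lower bound follows from \eqref{eq:symbol},
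\eqref{eq:reduction} and Lemma~\ref{lem:lower}, used at a point of $Z$ where
$|\omega|$ is minimal. It is uniform because it holds along every sequence of
moments. The upper bound follows from \eqref{eq:symbol} with $\Omega=K_\rho$ and
from (P1), as $\rho>1$ may be arbitrarily close to $1$.

(b): Lemma~\ref{lem:hermite}(b) gives $\|S_\Theta\|\leq CL_\Theta$. So it suffices to
show $\|p-I_\omega p\|_K\leq C2^{-M}\|p\|_K$ for $\deg p\leq M/2$. By Cauchy's
formula and Lemma~\ref{lem:hermite}(a),
\begin{equation}\label{eq:cauchy}
g(z)-I_\omega g(z)=\frac1{2\pi i}\oint_\Sigma
\frac{\omega(z)\,h_w(z)}{w-z}\,g(w)\di w
\end{equation}
whenever $\Sigma$ surrounds $K$ and $z$, and $g$ is holomorphic on and inside
$\Sigma$. Let $K\subset\D_{r_0}$, $g=p$ and $\Sigma=\partial\D_r$. By (P1), the
right-hand side is at most
\[
C_r\Big(\frac{2r_0}{r-r_0}\Big)^M(C_1r)^{M/2}\|p\|_K
\]
on $K$, with $C_1$ independent of $r$. It remains to fix a large $r$.
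\end{proof}

For $\dot x=\theta x+u$ with Chebyshev moments we have $L_\Theta=O(\log N)$, so
part (b) and Jackson's theorem give convergence for all H\"older continuous
targets.

Part (a) proves our claim about \eqref{eq:example}. This pair is regular with
$K=[-200,-100]\cup[-2,-1]$, and it is uniformly ensemble controllable by
Lemma~\ref{lem:rank} below. The target is $(1,1)^\trans=(0\cdot I-A)^{-1}b$. Since
$\capa K\geq25$, we have $\|\omega_\Theta\|_K\geq625^N$, whereas
$|\omega_\Theta(0)|=\prod_k100\,\theta_k^2\leq400^N$. Finally, $625/400>3/2$.

For a probability measure $\nu$ on $\p$ let
$\widehat\nu=\frac1n\sum_j(\lambda_j)_*\nu$. Note that $\widehat\nu_\Theta$ is the
normalized counting measure of the sampled eigenvalues.

\begin{definition}
The family $A$ is balanced if $\widehat\nu=\mu_K$ for some probability measure
$\nu$ on $\p$.
\end{definition}

\begin{theorem}\label{thm:criterion}
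Let $(A,b)$ be continuous and uniformly ensemble controllable.
\begin{enumerate}
\item[(a)] A sequence of moments satisfies $\|S_{\Theta_N}f-f\|_\infty\to0$ for all
$f\in C_n(\p)$ with a holomorphic symbol if and only if
$\widehat\nu_{\Theta_N}\to\mu_K$. In that case, if the symbol is holomorphic on
$K_\rho$, then
\[
\limsup_{N\to\infty}\|S_{\Theta_N}f-f\|_\infty^{1/N}\leq\rho^{-n}.
\]
\item[(b)] If $A$ is balanced, such a sequence exists. If $A$ is not balanced,
there are a target $f\in C_n(\p)$ with a rational symbol and numbers $q>1$, $N_0$
such that
\[
\|S_\Theta f-f\|_\infty\geq q^N
\]
for every $N\geq N_0$ and every set $\Theta$ of $N$ moments.
\end{enumerate}
\end{theorem}

\begin{proof}
(a): Suppose $\widehat\nu_{\Theta_N}\to\mu_K$. Every holomorphic symbol is
holomorphic on some $K_\rho$. Let $1<\rho_0<\rho_1<\rho$ be such that
$\Sigma=\partial K_{\rho_1}$ is smooth. By \eqref{eq:cauchy}, (P2) and the maximum
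principle,
\[
\|g-I_{\omega_{\Theta_N}}g\|_{K_{\rho_0}}\leq(\rho_0/\rho_1+o(1))^M.
\]
In view of \eqref{eq:symbol}, letting $\rho_0\to1$ and $\rho_1\to\rho$ gives the
rate.

For the converse, Theorem~\ref{thm:error}(a) and (P1) show that the target
$f=\sum_{w\in Z}(wI-A)^{-1}b$ satisfies
\begin{equation}\label{eq:growth}
\frac1M\log\|S_\Theta f-f\|_\infty\geq
\log\capa K-\min_{w\in Z}\ell_{\widehat\nu_\Theta}(w)-o(1).
\end{equation}
This target is real if $Z$ is closed under conjugation. If a subsequence of
$\widehat\nu_{\Theta_N}$ tends to $\mu\neq\mu_K$, we take $w$ from
Lemma~\ref{lem:potential} and $Z=\{w,\bar w\}$. Then the error grows
exponentially along the subsequence.

(b): If $\widehat\nu=\mu_K$, any moments with $\nu_{\Theta_N}\to\nu$ will do. Now let
$A$ not be balanced. By Lemma~\ref{lem:potential}, the open sets
$\{\nu:\ell_{\widehat\nu}(w)<\log\capa K\}$, $w\notin K$, cover the compact space of
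probability measures on $\p$. Choose a finite subcover, and let $Z$ consist of
the corresponding points and their conjugates. The continuous function
$\nu\mapsto\log\capa K-\min_Z\ell_{\widehat\nu}$ is positive, so it has a positive
minimum. Now \eqref{eq:growth} gives the claim.
\end{proof}

\subsection{Balanced families}

Balance depends neither on $b$ nor on $T$. In the setting of
Theorem~\ref{thm:criterion} it holds for $n=1$ and, by symmetry, for $n=2$ with
nonreal eigenvalues. It also holds if $\det(zI-A(\theta))=p(z)-a(\theta)$. Indeed,
if $a_*\nu$ is the equilibrium measure of the interval $a(\p)$, then
$\ell_{\widehat\nu}$ is constant on $K$, so that $\widehat\nu=\mu_K$. We now show that
balance is exceptional among regular families, apart from the first two cases.
We use a form that also serves for several inputs.

\begin{definition}
A splitting of a regular family $A$ is a partition of $\{1,\dots,n\}$ into classes
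such that conjugate branches lie in the same class and the arcs $K_j$ of each
class are pairwise disjoint. For a class $J$ let $K_J=\bigcup_{j\in J}K_j$, and for
$j\in J$ define a measure on $\p$ by
\[
\nu_j(I)=|J|\,\mu_{K_J}\big(\lambda_j(I)\big).
\]
The splitting is balanced if $\nu_1=\dots=\nu_n$.
\end{definition}

Equivalently, there is a probability measure $\nu$ on $\p$ such that
$\widehat\nu^J:=|J|^{-1}\sum_{j\in J}(\lambda_j)_*\nu$ equals $\mu_{K_J}$ for every
class $J$. For a regular, uniformly ensemble controllable single-input pair, the
partition with one class is a splitting, and it is balanced exactly if $A$ is.

\begin{lemma}\label{lem:generic}
Let $A$ be regular, with $n\geq3$ or with $n=2$ and real eigenvalues. An
unbalanced splitting stays an unbalanced splitting under $C^1$-small analytic
perturbations of $A$. A balanced splitting can be made unbalanced by an
arbitrarily $C^1$-small analytic perturbation that preserves the arcs $K_j$ and
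the eigenvectors.
\end{lemma}

\begin{proof}
Regularity and disjointness of arcs are open conditions. Let $A^k\to A$ in $C^1$,
and let the splitting be balanced for each $A^k$, with measure $\nu^k$. We may
assume $\nu^k\to\nu$. The maps $\lambda_j(\theta)\mapsto\lambda_j^k(\theta)$ from
$K_J$ to $K_J^k$ are bi-Lipschitz with constants tending to $1$, so
$\capa K_J^k\to\capa K_J$. Since $\mu\mapsto\int\ell_\mu\di\mu$ is upper
semicontinuous, the limit $\widehat\nu^J$ of the equilibrium measures of $K_J^k$ is
$\mu_{K_J}$. Thus, the splitting is balanced for $A$. This proves the first claim.

For the second claim let $\xi\neq\mathrm{id}$ be an analytic diffeomorphism of $\p$
close to the identity. Replace $\lambda_1$ by $\lambda_1\circ\xi$, and likewise the
conjugate branch if there is one. This changes $\nu_1$, which has no atoms and
has support $\p$. At least one other measure $\nu_j$ is unchanged.
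\end{proof}

Thus, for these dimensions, the divergent alternative of
Theorem~\ref{thm:criterion}(b) holds on a $C^1$-open and dense set of regular,
uniformly ensemble controllable single-input pairs.

\section{Moment collocation for multi-input systems}\label{sec:multi}

\subsection{Generic divergence}

Let $(A,B)$ be regular. We define row vectors $\beta_j$, holomorphic near $K_j$, by
requiring that $\beta_j\circ\lambda_j$ be the $j$th row of $V^{-1}B$. Then
\begin{equation}\label{eq:modal}
(V^{-1}\R u)_j=(\beta_jU)\circ\lambda_j,\qquad U\in H^m .
\end{equation}
The following test is known for real spectra, cf.~\cite{lzt}.

\begin{lemma}\label{lem:rank}
Let $(A,B)$ be regular and let $K$ have connected complement. Then $(A,B)$ is
uniformly ensemble controllable if and only if, for every $z\in K$, the rows
$\beta_j(z)$ with $z\in K_j$ are linearly independent.
\end{lemma}

\begin{proof}
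Necessity follows from \eqref{eq:modal}, since finitely many values of $\R u$ can
be prescribed. Conversely, given $f$, define $g_j$ by
$g_j\circ\lambda_j=(V^{-1}f)_j$. After extending $\beta_j$ and $g_j$ continuously, a
right inverse gives, near each point of $K$, a continuous solution $g$ of the
equations $\beta_jg=g_j$ on $K_j$. A partition of unity yields a solution on $K$.
By Lemma~\ref{lem:H}(c) the closure of $H$ in $C(K)$ contains all functions
$p\,e^{Tz/2}$, so it equals $C(K)$ by (P4). Hence, $g$ can be approximated by
elements of $H^m$.
\end{proof}

\begin{theorem}\label{thm:multi}
Let $A$ be regular, let $K$ have connected complement, and suppose that $A$ has an
unbalanced splitting with at most $m$ classes. Let $\eta>0$ be sufficiently small.
Then the set $\mathcal U$ of all $B\in X_\eta^{n\times m}$ for which $(A,B)$ is
uniformly ensemble controllable is open and nonempty. For every $B$ in a residual
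subset of $\mathcal U$ and every sequence of moments there is a target
$f\in X_\eta^n$ with
\[
\limsup_{N\to\infty}\|S_{\Theta_N}f-f\|_\infty=\infty .
\]
\end{theorem}

Suppose that a regular, uniformly ensemble controllable pair has real spectrum.
By Lemma~\ref{lem:rank} no point lies in more than $m$ of the intervals $K_j$.
Assigning them greedily in the order of their left endpoints gives a splitting
with at most $m$ classes. By Lemma~\ref{lem:generic}, for $n\geq2$ the hypothesis
of the theorem therefore holds for a $C^1$-open and dense set of the families $A$
that occur in such pairs.

\begin{proof}
\emph{Step 1: Choice of the poles and of $\eta$.} For a class $J$ let
$\omega_J(z)=\prod_k\prod_{j\in J}(z-\lambda_j(\theta_k))$. For every probability
measure $\nu$ some class satisfies $\widehat\nu^J\neq\mu_{K_J}$. As in the proof of
Theorem~\ref{thm:criterion}(b), we obtain $c_0>0$ and a finite list of pairs
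$(J,w)$ with $w\notin K_J$ such that, for every $\Theta$, one of these pairs
satisfies
\begin{equation}\label{eq:pair}
|\omega_J(w)|\leq e^{-c_0N}\|\omega_J\|_{K_J}.
\end{equation}
We take $\eta$ so small that $A$, $V$ and $V^{-1}$ are holomorphic and the
$\lambda_j$ are univalent near $\p_\eta$. We also require that, for each class $J$,
the sets $\lambda_j(\p_\eta)$, $j\in J$, are disjoint and contain no point $w$ listed
with $J$.

By Lemma~\ref{lem:rank} the set $\mathcal U$ is open. It is nonempty, since we may
take $\beta_j$ to be the $i$th unit row for $j$ in the $i$th class. For
$B\in\mathcal U$ let
\[
\mathcal E_N(B)=\inf_{|\Theta|=N}\|S_\Theta-\mathrm{id}\|_{X_\eta^n\to C_n(\p)} .
\]

\emph{Step 2: $\mathcal E_N\to\infty$ on a dense subset of $\mathcal U$.} We apply
Mergelyan's theorem on $\bigcup_{j\in J}\lambda_j(\p_\eta)$ and symmetrize. This shows
that, for a dense set of $B\in\mathcal U$, there are real polynomial rows $q_J$ with
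$\beta_j=q_J$ for all $j\in J$. Complete these rows to an $m\times m$ polynomial
matrix $\Pi$. After adding a small multiple of the identity, we may assume that
$\Delta=\det\Pi$ vanishes at none of the listed points. We fix such a $B$.

Given $\Theta$, choose $(J,w)$ as in \eqref{eq:pair} and write $\omega=\omega_J$ and
$M=|J|N$. Let $a$ be the column of the adjugate of $\Pi$ with $q_Ja=\Delta$ and
$q_{J'}a=0$ for $J'\neq J$. Let $s$ bound the degrees of the entries of $\Pi$ and
$a$. We define a target by
\[
(V^{-1}f)_j=\frac{\beta_j(z)\,a(w)}{w-z}\bigg|_{z=\lambda_j}.
\]
For $j\notin J$ the quotient is a polynomial in $z$. Hence, $f$ lies in the
complexification of $X_\eta^n$. Only finitely many targets $f$ occur.

Lemma~\ref{lem:kappa}, applied to $z^s\omega$, gives an entire function $\Phi$ with
\[
z^s\Phi\in H_{z^s\omega},\qquad\Phi(w)=1,\qquad
\|z^s\Phi\|\leq\frac C{\kappa_{M+s}|\omega(w)|},\qquad
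\Big|\frac\Phi\omega\Big|\leq\frac C{|\omega(w)|}.
\]
Here and below, pointwise bounds hold on an arbitrarily large fixed disc. As
$z^k\Phi=D_0^{s-k}(z^s\Phi)$ for $k\leq s$, the function $U_0=D_w(a\Phi)$ lies in
$H^m$ and $\|U_0\|\leq C\|z^s\Phi\|$. Moreover,
\[
\frac{a(w)}{w-z}-U_0=\frac{a\,\Phi}{w-z},
\]
so $U_0$ solves the collocation equations for all classes. The solution of
minimal norm is $U_0-Y$, where $Y$ is the orthogonal projection of $U_0$ onto the
solutions of the homogeneous equations. Thus, $\|Y\|\leq\|U_0\|$ and $\omega$ divides
$q_JY$. By \eqref{eq:modal}, for $j\in J$ we have
\[
\big(V^{-1}(f-S_\Theta f)\big)_j=\frac{\omega\,h}{w-z}\bigg|_{z=\lambda_j},\qquad
h=\Delta\,\frac\Phi\omega+(w-z)\,\frac{q_JY}\omega .
\]
Let $\zeta_1,\dots,\zeta_s$ be $s$ of the zeros of $\omega$. The rule
$D_\zeta(pF)=(D_\zeta p)F+p(\zeta)D_\zeta F$ shows that
\[
\frac{q_JY}{(z-\zeta_1)\cdots(z-\zeta_s)}=D_{\zeta_1}\cdots D_{\zeta_s}(q_JY)
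\]
lies in $H$ and has norm at most $C\|Y\|$. Lemma~\ref{lem:kappa} therefore gives
$|q_JY/\omega|\leq C\kappa_{M-s}\|Y\|$. Since $\kappa_{M-s}/\kappa_{M+s}\leq CM^{2s}$,
we obtain
\[
|h|\leq\frac{CM^{2s}}{|\omega(w)|},\qquad h(w)=\frac{\Delta(w)}{\omega(w)} .
\]
Now Lemma~\ref{lem:lower} on $K_J$ and \eqref{eq:pair} yield
$\|S_\Theta f-f\|_\infty\geq e^{c_0N-o(N)}$, uniformly in $\Theta$. Hence,
$\mathcal E_N(B)\to\infty$.

\emph{Step 3: $\mathcal E_N$ is continuous on $\mathcal U$.} For $\vartheta\in\p^N$,
with repetitions allowed, consider the divided differences
\[
\mathcal D_\vartheta f=\big(f[\vartheta_1],f[\vartheta_1,\vartheta_2],\dots,
f[\vartheta_1,\dots,\vartheta_N]\big).
\]
By Cauchy's formula, $\mathcal D_\vartheta\colon X_\eta^n\to\mathbb R^{nN}$ is norm
continuous in $\vartheta$. Also, $\R$ maps into $X_\eta^n$ and is norm continuous in
$B$. We claim that $\mathcal D_\vartheta\R$ is onto. By \eqref{eq:modal} we have to
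prescribe finite jets of the functions $\beta_jU$ at finitely many points of $K_j$.
At each point the relevant rows are independent, so this amounts to prescribing
a finite jet of $U$. That is possible because the functions $t^ke^{zt}$ are
linearly independent on $[0,T]$.

Consequently, the Moore--Penrose inverse $(\mathcal D_\vartheta\R)^\sharp$ is
continuous on $\p^N\times\mathcal U$, and so is
$\R(\mathcal D_\vartheta\R)^\sharp\mathcal D_\vartheta$. For distinct $\vartheta_k$ the
latter operator is $S_\Theta$. As such tuples are dense in the compact set $\p^N$,
the function $\mathcal E_N$ is continuous.

\emph{Step 4: Conclusion.} By Steps 2 and 3, the sets
$\{B\in\mathcal U:\sup_N\mathcal E_N(B)>k\}$, $k\in\mathbb N$, are open and dense in
$\mathcal U$. For $B$ in their intersection and any sequence of moments, the
operators $S_{\Theta_N}-\mathrm{id}$ are not uniformly bounded on $X_\eta^n$. The
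Banach--Steinhaus theorem provides the target.
\end{proof}

\subsection{Componentwise collocation}

The obstruction comes from prescribing all components of the state at the same
parameters. To confirm this we apply the maximal volume principle,
cf.~\cite{dsw,gt}, to single components. For
$x=(\theta,i)\in\p\times\{1,\dots,n\}$ write $f(x)=f_i(\theta)$ and
$u_x(s)=B(\theta)^\trans e^{A(\theta)^\trans(T-s)}\mathrm e_i$, so that
$\R u(x)=\langle u,u_x\rangle$. Choose $x_1,\dots,x_M$ to maximize the Gram
determinant of $u_{x_1},\dots,u_{x_M}$. Let $\widetilde S_Mf=\R u$, where $u$ has
minimal norm subject to $\R u(x_k)=f(x_k)$ for $k=1,\dots,M$.

\begin{theorem}\label{thm:component}
Let $(A,B)$ be continuous and uniformly ensemble controllable, $M\geq m$ and
$d=\lfloor M/m\rfloor$. Then every $f\in C_n(\p)$ satisfies
\[
\|\widetilde S_Mf-f\|_\infty\leq(M+1)\inf_v
\Big(\|\R v-f\|_\infty+(C/d)^d\|v\|_{L^2}\Big).
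\]
If $m=1$ and $f$ has a symbol holomorphic on $K_\rho$, then
$\limsup_M\|\widetilde S_Mf-f\|_\infty^{1/M}\leq1/\rho$. If $(A,B)$ is regular with
real spectrum, then $\|\widetilde S_Mf-f\|_\infty\to0$ for all $f$ of class $C^2$.
\end{theorem}

\begin{proof}
Let $x_0$ be a further point. The Gram matrix $Q$ of $u_{x_0},\dots,u_{x_M}$ is
positive definite by ensemble controllability. Write $Q^{-1}=(a_{kl})$. Cramer's
rule and maximality give $a_{kk}\leq a_{00}$, and hence $|a_{0k}|\leq a_{00}$. The
component of $u_{x_0}$ orthogonal to $u_{x_1},\dots,u_{x_M}$ is
$y=\sum_{k=0}^M(a_{0k}/a_{00})u_{x_k}$, and $\|y\|^2=1/a_{00}$. It follows that
\[
\widetilde S_Mf(x_0)=-\sum_{k=1}^M\frac{a_{0k}}{a_{00}}f(x_k),\qquad
(\R v-\widetilde S_M\R v)(x_0)=\langle v,y\rangle .
\]
In particular, $\|\widetilde S_M\|\leq M$. By Taylor's formula each $u_x$ lies within
$\e=(C/d)^d$ of the space of $\mathbb R^m$-valued polynomials of degree less than
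$d$. This space has dimension at most $M$, so $\lambda_{\min}(Q)\leq(M+1)\e^2$.
Since $(M+1)a_{00}\geq\operatorname{tr}Q^{-1}\geq1/\lambda_{\min}(Q)$, we get
$\|y\|\leq(M+1)\e$. This proves the inequality.

For the two consequences we use inputs with transform $p\psi_{d'}$, where
$d'=\lfloor\sigma d\rfloor$, $0<\sigma<1$, and $p$ is a polynomial of degree less than
$d'$ approximating $g/\psi_{d'}$. By Lemma~\ref{lem:H}(c) the term
$(C/d)^d\|v\|_{L^2}$ then decays faster than exponentially. In the first case $g$
is the symbol; we use (P3) and \eqref{eq:symbol} and let $\sigma\to1$. In the second
case the construction in Lemma~\ref{lem:rank} gives a vector-valued $g$ of class
$C^2$ on an interval containing $K$. Jackson's theorem then gives
$\|\R v-f\|_\infty=O(M^{-2})$.
\end{proof}

Thus, with $M=nN$ scalar conditions, every single-input system attains the rate
that Theorem~\ref{thm:criterion} gives for balanced ones.

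\section{Consensus methods}\label{sec:consensus}

In this section $(A,b)$ is a regular, uniformly ensemble controllable single-input
pair. Let $\R_ku=\R u(\theta_k)$ and let $W_k=\R_k\R_k^*$ be the Gramian of the $k$th
system. Put
\[
\I u=\big(W_k^{-1/2}\R_ku\big)_{k=1}^N,\qquad
y=\big(W_k^{-1/2}f(\theta_k)\big)_{k=1}^N .
\]
In the averaging method of \cite[Section~4.2]{schoenlein}, $N$ agents start from
their individual inputs of minimal norm. As shown there, their mean $\bar u$
satisfies
\begin{equation}\label{eq:flow}
\tfrac{\mathrm d}{\mathrm dt}\bar u=-\I^*(\I\bar u-y),\qquad
\bar u(0)=\tfrac1N\I^*y .
\end{equation}
Its limit is the collocation input, so by Theorem~\ref{thm:criterion} the flow
should in general not be run to the end. We stop it at a time $t_N\geq1$.

We assume that $\nu_{\Theta_N}\to\nu$ and that the moments are \emph{separated}, that
is, for some fixed $c>0$ and $\alpha\geq1$,
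\begin{equation}\label{eq:sep}
|\theta_k-\theta_l|\geq c\,\big(|k-l|/N\big)^\alpha .
\end{equation}
This holds for equidistant and for Chebyshev moments, and it implies that $\nu$ has
no atoms. Let $\Lambda$ be the set of the $M=nN$ sampled eigenvalues. For $d\leq M$
let
\[
\Gamma_N(d)=\max\{\|p\|_K\ :\ \deg p<d,\ \|p\|_\Lambda\leq1\}.
\]
Then $\Gamma_N(M)=L_{\Theta_N}$. The second half of the following proof uses
discrete Fekete points as in \cite{bos}.

\begin{lemma}\label{lem:norming}
We have $\Gamma_N(M)\leq C^N$. Let $d_N\leq M$ and $d_N/M\to\sigma\in(0,1]$. If
$\widehat\nu\geq\sigma\mu_K$, then $\Gamma_N(d_N)=e^{o(N)}$. Otherwise,
$\Gamma_N(d_N)\geq e^{cN}$ for large $N$.
\end{lemma}

\begin{proof}
The arcs $K_j$ are disjoint and the $\lambda_j$ are bi-Lipschitz. By \eqref{eq:sep},
for small $\delta>0$ and all $\lambda\in\Lambda$,
\begin{equation}\label{eq:near}
\sum_{\lambda'\in\Lambda\setminus\{\lambda\}}\log^+\frac\delta{|\lambda-\lambda'|}
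\leq2N\int_0^\infty\log^+\frac\delta{cx^\alpha}\di x=CN\delta^{1/\alpha}.
\end{equation}
With a fixed $\delta$ this bounds the Lagrange polynomials of $\Lambda$ by $C^N$ on
$K$, which proves the first claim.

Let $\widehat\nu\geq\sigma\mu_K$ and $d=d_N$. Each subarc $I$ of $K$ contains at least
$d\,\mu_K(I)-o(N)$ points of $\Lambda$. Using finer and finer partitions of $K$, we can
thus select subsets $\Lambda'\subset\Lambda$ of $d$ points whose normalized counting
measures tend to $\mu_K$. By (P2), the numerators
$\prod_{\lambda'\neq\lambda}(z-\lambda')$ of the Lagrange polynomials of $\Lambda'$ are at
most $(\capa K+o(1))^d$ on $K$, uniformly in $\lambda\in\Lambda'$. For the denominators,
\eqref{eq:near} gives, uniformly in $\lambda$,
\[
\frac1d\sum_{\lambda'\in\Lambda'\setminus\{\lambda\}}\log|\lambda-\lambda'|
\geq\int\log\max\{|\lambda-z|,\delta\}\di\mu_K(z)-o(1)-C\delta^{1/\alpha}.
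\]
The integral is at least $\log\capa K$, and $\delta$ is arbitrary. Hence, the
Lebesgue constant of $\Lambda'$ is $e^{o(N)}$, and it bounds $\Gamma_N(d)$.

Conversely, suppose $\Gamma_N(d)=e^{o(N)}$ along a subsequence. Let $\Lambda'$ maximize
the modulus of the Vandermonde determinant among the $d$-point subsets of $\Lambda$,
and let $\omega$ be its monic node polynomial. The Lagrange polynomials of $\Lambda'$
are bounded by $1$ on $\Lambda$, so its Lebesgue constant is at most $d\,\Gamma_N(d)$.
For $w\notin K$, the error of polynomial interpolation of $g_w$ at $\Lambda'$ is
$\omega(z)/(\omega(w)(w-z))$. Therefore,
\[
|\omega(w)|\geq e^{-o(N)}\|\omega\|_K\geq e^{-o(N)}(\capa K)^d .
\]
By Lemma~\ref{lem:potential} the normalized counting measures of $\Lambda'$ tend to
$\mu_K$ along the subsequence. As $\Lambda'\subset\Lambda$, we get
$\widehat\nu\geq\sigma\mu_K$.
\end{proof}

\begin{theorem}\label{thm:stop}
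Let $(A,b)$ be regular and uniformly ensemble controllable. Let the moments
satisfy \eqref{eq:sep} and $\nu_{\Theta_N}\to\nu$, and suppose that
\[
\gamma=\lim_{N\to\infty}\frac{\log t_N}{2nN\log N}\in(0,\infty]
\]
exists. Put $\tau=\min\{\gamma,1\}$. Then $\|\R\bar u(t_N)-f\|_\infty\to0$ for every
real analytic target $f$ if and only if
\[
\widehat\nu\geq\tau\mu_K .
\]
If this holds and the symbol of $f$ is holomorphic on $K_\rho$, then
\[
\limsup_{N\to\infty}\|\R\bar u(t_N)-f\|_\infty^{1/N}\leq\rho^{-n\tau}.
\]
If it fails, the errors are unbounded for some real analytic target.
\end{theorem}

\begin{proof}
Let $t=t_N$, let $g$ be the symbol of the target, and let $F_g\in H$ be the transform
of $\bar u(t)$. It depends linearly on $g|_\Lambda$.

\emph{Step 1: Two inequalities.} The solution of \eqref{eq:flow} is
\[
\bar u(t)=\varphi(\I^*\I)\I^*y,\qquad
\varphi(s)=\frac{e^{-ts}}N+\frac{1-e^{-ts}}s .
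\]
The operator $\I^*\I$ is a sum of $N$ orthogonal projections, so its spectrum lies
in $[0,N]$. On this interval $\chi(s):=1-s\varphi(s)=e^{-ts}(1-s/N)$ takes values in
$[0,1]$. Moreover, $\sqrt s\,\chi(s)\leq t^{-1/2}$ and $\sqrt s\,\varphi(s)\leq\sqrt{2t}$.
For any input $v$ we have
\[
\bar u(t)-v=-\chi(\I^*\I)v+\varphi(\I^*\I)\I^*(y-\I v).
\]
The Gramians $W_k$ and their inverses are uniformly bounded. Hence, $\|\I v\|$ is
equivalent to the $\ell^2$-norm on $\Lambda$ of the transform of $v$. We conclude that
every $Y\in H$ satisfies
\begin{equation}\label{eq:filter}
\|F_g-Y\|_\Lambda+t^{-1/2}\|F_g-Y\|
\leq C\big(\sqrt N\,\|g-Y\|_\Lambda+t^{-1/2}\|Y\|\big).
\end{equation}
Furthermore, Lemma~\ref{lem:H}(b) gives, for $d\leq M$ and $Y\in H$,
\begin{equation}\label{eq:sampling}
\|Y\|_K\leq\Gamma_N(d)\big(\|Y\|_\Lambda+2(C_0/d)^d\|Y\|\big).
\end{equation}

\emph{Step 2: Polynomials are almost reproduced.} Let $0<\sigma<\tau$,
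$d=\lfloor\sigma M\rfloor$, $\deg p<d$ and $Y=p\psi_d$. By Lemma~\ref{lem:H}(c) we have
$\|Y\|\leq C^MM^{\sigma M}\|p\|_K$, and by assumption $t^{1/2}\geq M^{(\tau-o(1))M}$. We
apply \eqref{eq:sampling} with degree $M$ to $F_Y-Y$, and then \eqref{eq:filter} with
$g=Y$. For large $N$ this gives
\begin{equation}\label{eq:reproduce}
\|F_Y-Y\|_K\leq C^M\big(t^{-1/2}+M^{-M}\big)M^{\sigma M}\|p\|_K
\leq M^{-cM}\|p\|_K .
\end{equation}

\emph{Step 3: Sufficiency.} Let $\widehat\nu\geq\tau\mu_K$. We first show that
\begin{equation}\label{eq:stable}
\|F_g\|_K\leq e^{o(N)}\|g\|_\Lambda .
\end{equation}
By \eqref{eq:filter} with $Y=0$, both $\|F_g\|_\Lambda$ and $t^{-1/2}\|F_g\|$ are at most
$C\sqrt N\|g\|_\Lambda$. If $\gamma<1$, let $d_N$ be the least positive integer with
$(d_N/C_0)^{d_N}\geq t^{1/2}$. Then $d_N/M\to\tau$, and \eqref{eq:stable} follows from
\eqref{eq:sampling} and Lemma~\ref{lem:norming}. If $\gamma\geq1$, we use that
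$\bar u(t)$ lies in the range of $\I^*$. Thus, $F_g$ is the interpolant of minimal
norm of its own values. Lemma~\ref{lem:hermite}(b) gives
$\|F_g\|_K\leq C\,\Gamma_N(M)\|F_g\|_\Lambda$, and Lemma~\ref{lem:norming} again yields
\eqref{eq:stable}.

Now let $g$ be holomorphic on $K_\rho$, let $1<\rho'<\rho$, and take $\sigma$ and $d$ as in
Step 2. By (P3), applied to $g/\psi_d$, there is $Y=p\psi_d$ with $\|p\|_K\leq C$ and
$\|g-Y\|_K\leq C(\rho')^{-d}$. From \eqref{eq:reproduce} and \eqref{eq:stable} we get
\[
\|F_g-g\|_K\leq\|F_{g-Y}\|_K+\|F_Y-Y\|_K+\|Y-g\|_K\leq e^{o(N)}(\rho')^{-\sigma M}.
\]
Letting $\rho'\to\rho$ and $\sigma\to\tau$ gives the rate.

\emph{Step 4: Necessity.} If $\widehat\nu\geq\tau\mu_K$ fails, then
$\widehat\nu\geq\sigma\mu_K$ fails for some $\sigma<\tau$. Let
$d=\lfloor\sigma M\rfloor$. By Lemma~\ref{lem:norming}, for large $N$ there are
polynomials $p$ of degree less than $d$ with $\|p\|_K=1$ and
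$\|p\|_\Lambda\leq e^{-c_1N}$. For $Y=p\psi_d$ we then have
$\|Y\|_\Lambda\leq Ce^{-c_1N}$, while $\|F_Y\|_K\geq c$ by \eqref{eq:reproduce}.

We realize the same data by a small analytic target. The functions
\[
\phi_k(\theta)=\prod_{l\neq k}\tanh\frac{\theta-\theta_l}{2\eta}
\]
are holomorphic and bounded by $1$ on $\p_\eta$. By \eqref{eq:sep},
\[
-\log|\phi_k(\theta_k)|\leq-2N\int_0^\infty\log\tanh\frac{cx^\alpha}{2\eta}\di x
=C_2N\eta^{1/\alpha},
\]
with $C_2$ independent of $\eta$. Fix $\eta$ with $C_2\eta^{1/\alpha}<c_1$. Then
\[
f_N=\sum_{k=1}^N\frac{\phi_k}{\phi_k(\theta_k)}\,Y(A(\theta_k))\,b(\theta_k)
\]
tends to zero in the complexification of $X_\eta^n$, and the flow for $f_N$ produces
$F_Y$. Hence, the norms of the operators $f\mapsto\R\bar u(t_N)$ from $X_\eta^n$ to
$C_n(\p)$ tend to infinity. The Banach--Steinhaus theorem completes the proof.
\end{proof}

Theorem~\ref{thm:stop} tells us how to choose the moments. In terms of the measures
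$\nu_j(I)=n\mu_K(\lambda_j(I))$, its condition reads $\nu\geq\tau\nu_j$ for all $j$. Since
the $K_j$ are disjoint analytic arcs, each $\nu_j$ has a density $\nu_j'$ comparable to
$\big((\theta-\theta^-)(\theta^+-\theta)\big)^{-1/2}$. Therefore, equidistant moments
fail for every $\gamma>0$, whereas Chebyshev moments succeed for all small
$\gamma>0$. The largest attainable value of $\tau$ is
\[
\tau^*=\Big(\int_\p\max_j\nu_j'(\theta)\di\theta\Big)^{-1}\in\big[\tfrac1n,1\big].
\]
It is attained by the quantiles of the density $\tau^*\max_j\nu_j'$, which satisfy
\eqref{eq:sep} with $\alpha=2$. We have $\tau^*=1$ exactly if $A$ is balanced. If $A$
is not balanced, then with these moments the flow stopped at
$t_N=N^{2\gamma nN}$ converges for all analytic targets when $0<\gamma\leq\tau^*$. For
$\gamma>\tau^*$ no separated moments with a limit distribution have this property.

\end{document}
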